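# Approximating Purely Epistemic Markov Decision Processes Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that diagnoses a system or questions a user acts only in order to learn. Purely epistemic Markov decision processes (EMDPs) model this situation by a hidden state that never changes. Solving short-horizon EMDPs exactly is PSPACE-complete, but this does not tell us how hard it is to be nearly optimal. The usual proofs that approximation is PSPACE-hard impose an order on the agent's moves, which an EMDP cannot do. We first show that the value of an EMDP can be approximated in polynomial space, even for binary or infinite horizons. We then construct a proof system for PSPACE that stays sound when the prover moves in any order, and derive matching lower bounds. Our main result concerns a uniform prior and a short horizon. Under quasi-polynomial reductions, it is PSPACE-hard to distinguish instances whose state can be identified with probability $1-o(1)$ from instances whose state can only be guessed with probability $o(1)$. Polynomial reductions give a gap $\Omega(1/\log N)$ on inputs of size $N$. They give a gap close to 1 when the prior is arbitrary and the reward requires certainty.

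## Introduction

Diagnosis, preference elicitation and the sequential design of experiments (Chernoff 1959) all ask which test to perform next on a world that the tests do not affect. Sabbadin, Lang and Ravoanjanahary (2007) isolated this class of partially observable MDPs (POMDPs) under the name EMDP, and asked how much easier it is than the general model. Building on (Conitzer & Sandholm 2003), they showed that short-horizon policy existence is PSPACE-complete. With reliable observations it is NP-complete, and optimal policies are small. They left approximate algorithms for future work.

There is a reason to hope that approximation is easier for EMDPs. The PSPACE-hardness of approximating POMDPs (Lusena, Goldsmith, & Mundhenk 2001) rests on games against nature in which the agent must commit itself *before* a coin is tossed. The changing state enforces this order. In an EMDP, every action is available at all times and can be repeated, and the belief does not depend on the order of the observations. Small penalties can enforce an order on an optimal policy, but a nearly optimal policy can ignore them. One might therefore expect nearly optimal policies to have short descriptions, which a search procedure for NP could find.

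This paper shows that they do not, under standard complexity assumptions. We first prove that approximation is in PSPACE for every horizon (Proposition 1). We then prove that it is PSPACE-hard for every additive error below $1/2$ when the reward requires certainty (Proposition 5).

Certainty is a fragile objective, since one unlikely state can cancel the reward. Most of our work goes into the robust objective of guessing a uniformly distributed state. For it, we obtain a gap $\Omega(1/\log N)$ under polynomial reductions (Proposition 6). Under quasi-polynomial reductions we obtain the gap $1-\eta$ versus $\eta$, where $\eta=2^{-(\log N)^{1-\xi}}$ for any fixed $\xi>0$ (Proposition 7).

The key idea is that the agent can be made to certify the order of its own moves. It writes a message in an error-correcting code, and the noise returned by these very actions determines what it must write next.

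## Epistemic MDPs and their approximation

### Definition

An EMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. It also has observation probabilities $p(o|s,a)$, costs $c(a)\ge0$, a prior $b_0$, a reward function $\mathcal R$ and a horizon $H\in\mathbb N\cup\{\infty\}$. All tables are explicit, numbers are written in binary, and $N$ is the size of the input. The horizon is *short* if $H\le|\mathcal S|$.

The true state $S$ is drawn once from $b_0$. Each execution of $a$ returns a fresh observation with law $p(\cdot|S,a)$, and the belief $b$ becomes
$$b_a^o(s)=\frac{p(o|s,a)\,b(s)}{\sum_{s'}p(o|s',a)\,b(s')}.$$
A policy is a finite tree with at most $H$ actions on each branch, each branch ending with *stop*. Its value is the expectation of $\mathcal R$ at the final belief, minus the expected total cost. We write $V$ for the supremum of the values. Randomized policies do not increase $V$, and we use them freely.

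### Rewards

A *decision reward* is given by a table of utilities $u(d,s)\in[0,1]\cup\{-\infty\}$, which includes a *default* decision of utility 0:
$$\mathcal R(b)=\max_d\sum_{s:\,b(s)>0}b(s)\,u(d,s).$$
Up to scaling, this covers the disambiguation and target-set rewards of (Sabbadin, Lang, & Ravoanjanahary 2007), and all finite decision problems with bounded loss. Two cases matter below:

- $\mathcal R_{\rm dis}(b)=1$ if $b$ is concentrated on one state, and $0$ otherwise.
- $\mathcal R_{\rm map}(b)=\max_s b(s)$, the probability of guessing the state.

The corresponding values satisfy $V_{\rm dis}\le V_{\rm map}$. We write $h(b)$ for the entropy of $b$ in nats.

**Definition 1 (APPROXIMATE POLICY EXISTENCE)** *The input is an EMDP with a decision reward and rationals $v$ and $\varepsilon>0$. The answer must be yes if $V\ge v+\varepsilon$ and no if $V\le v-\varepsilon$. Resources are measured in terms of $N$ and $1/\varepsilon$.*

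## Approximation in polynomial space for every horizon

With a binary or infinite horizon, a good policy may be exponentially deep. However, it needs to adapt only polynomially many times. Given integers $\beta_a\ge1$, call *batch* a sequence of $\beta_a$ consecutive executions of an action $a$.

**Lemma 1** *Consider an EMDP with $n$ states and a decision reward, and let $1/\varepsilon$ be a positive integer. One can compute in polynomial time a finite $H'\le H$ and sizes $\beta_a$ with the following property. Some policy of value at least $V-7\varepsilon$ performs at most $H'$ actions, grouped into $O(n|\mathcal A|/\varepsilon^4)$ batches.*

**Proof** We let policies output a decision when they stop, and call *payoff* the utility minus the cost. Start from a policy of value at least $\max(0,V-\varepsilon)$. We modify it four times.

*Bounding the cost.* The expected cost is at most 1. Make the policy stop with the default decision just before its cost would exceed $1/\varepsilon$. By Markov's inequality this loses at most $\varepsilon$. The payoff now lies in $[-1/\varepsilon,1]$, an interval of length at most $2/\varepsilon$.

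*Bounding the horizon.* If $H$ is finite, let $H'=H$. Otherwise, the cost bound already limits the number of actions of positive cost, and we must deal with the free ones. Let $\nu$ be the least nonzero difference between two numbers among $0$ and the observation probabilities. Begin by executing each free action $O(\nu^{-2}\log(N/\varepsilon))$ times. By Hoeffding's inequality, with probability at least $1-\varepsilon^2$ all empirical frequencies are within $\nu/3$ of their means. In that case $p(\cdot|S,a)$ is determined for every free $a$, and every observation in its support has been seen.

Simulate all later free actions from these estimates. Use the default decision if the simulation fails, or if the proposed decision has utility $-\infty$ on a state that is still possible. When the estimates are accurate neither happens, because a simulated observation excludes only states that real observations have excluded. The loss is at most $\varepsilon^2\cdot2/\varepsilon=2\varepsilon$. The depth is now bounded by a number $H'$ with polynomially many bits. Fix the random choices of the policy in the best way.

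*Skipping a window.* Let $w=4n/\varepsilon^4$ and $G=\lfloor H'/w\rfloor$. Consider the first $w$ windows of $G$ steps each, the belief being frozen after *stop*. Both $h(b)$ and $|\mathrm{supp}\,b|$ are nonincreasing in expectation, and their sum lies in $[0,2n]$. Hence in some window each has expected decrease at most $\varepsilon^4/2$. If the support shrinks in this window, make the policy stop with the default decision. This loses at most $\varepsilon$.

Now replace the window by a simulation, using a state drawn from the belief held at its beginning. The relative entropy between the real and simulated laws of the pair ($S$, history up to the end of the window) is the expected decrease of $h$. By Pinsker's inequality, these laws are at total variation distance at most $\varepsilon^2/2$. The policy continues only if the support has not shrunk, so $S$ remains compatible with the history it uses. Given the pair, the continuation is the same in both processes, and its payoff lies in $[-1/\varepsilon,1]$. We lose at most $\varepsilon$ more, and at most $H'-G$ real actions remain.

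*Batching.* Let
$$\beta_a=\max\Big(1,\Big\lfloor\min\Big(\frac{G}{|\mathcal A|},\frac{\varepsilon}{|\mathcal A|\,c(a)}\Big)\Big\rfloor\Big).$$
Keep a buffer of unread observations for each action, and refill it with one batch when it is needed and empty. Since the state is static, this simulation is exact. At most $\beta_a-1$ executions of $a$ are wasted, which adds at most $G$ steps and $\varepsilon$ cost in all.

Each batch has length at least $\max(1,G/(2|\mathcal A|))$ or cost at least $\varepsilon/(2|\mathcal A|)$. As $H'\le w(G+1)$, there are at most $3w|\mathcal A|+4|\mathcal A|/\varepsilon^2$ batches. The losses, including the initial $\varepsilon$, total at most $7\varepsilon$. □

**Proposition 1** APPROXIMATE POLICY EXISTENCE *is in* PSPACE, *for finite horizons written in binary and for the infinite horizon.*

**Proof** By Lemma 1, it suffices to evaluate the best policy made of polynomially many batches. We use depth-first backward induction. A node is described by the number of occurrences of each pair $(a,o)$, which takes polynomially many bits. Its children are enumerated one at a time.

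Likelihoods and multinomial coefficients are products of at most exponentially many rationals of polynomial size. Floating-point arithmetic with mantissas and exponents of polynomial length computes them with exponentially small relative error, and detects zeros exactly. The same holds for beliefs and transition probabilities, which require no subtraction. All node values lie in $[0,1]$, so each of the polynomially many levels adds an exponentially small error. □

## Order-free proofs for PSPACE

We now prepare the lower bounds. The following example shows the obstacle.

**Example 1** *A player chooses a bit $x$, nature tosses a coin $y$, and the player wins if $x=y$. The value is $1/2$. If the player may request the coin first, the value is 1.*

A second obstacle is that a nearly optimal agent can repeat or neglect a small fraction of its moves. It thereby controls a small fraction of the coins. We deal with the second obstacle first, and we rely on three known results.

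**Proposition 2** *(Shamir 1992; Shen 1992) To a quantified Boolean formula $\varphi$ one can associate an integer $m\ge|\varphi|$, polynomial in $|\varphi|$, with the following property. Over any finite field $\mathbb F$ there are polynomials $f_0,\dots,f_m$ in $m$ variables, of total degree at most $m$, such that:*

1. *$f_0$ can be evaluated in polynomial time;*
2. *for $\ell<m$ and $z\in\mathbb F^m$, one can compute in polynomial time two points $z^0,z^1$, and then compute $f_{\ell+1}(z)$ from $z$, $f_\ell(z^0)$ and $f_\ell(z^1)$;*
3. *$f_m(0)=1$ if and only if $\varphi$ is true.*

**Proposition 3** *(Justesen 1972) There are constants $q$ and $\alpha$, with $1/\alpha$ a power of two, such that the following holds for $X=\{0,1\}^q$. For every $L$ one can construct in polynomial time a linear map $\mathrm{Enc}:\{0,1\}^{2L}\to X^L$ under which distinct strings have images differing in at least $8\alpha L$ positions.*

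**Proposition 4** *(Dinur 2007; see also Ben-Sasson et al. 2006) There are a constant $\kappa>0$ and a polynomial-time algorithm that turns a circuit into a 3-CNF formula over its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at relative Hamming distance at least $\rho\in[0,1]$ from every accepted input, then each of its extensions violates at least a fraction $\kappa\rho$ of the clauses.*

Proposition 3 is obtained by grouping the bits of an asymptotically good binary code. Proposition 4 is Dinur's assignment tester, with its constraints written as clauses.

Fix $\varphi$. By padding, we assume that $m$ exceeds any constant needed below. Let $K$ be the power of two with $4m\le\alpha K<8m$. Let $\mathbb F$ be the field with $2^K$ elements, identified with $\{0,1\}^K$. It can be constructed in polynomial time (Shoup 1990).

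### A protocol that tolerates bad rounds

A *claim of level $\ell$* is a pair $(z,c)$, and it is true if $f_\ell(z)=c$. The following protocol works on all levels in every round, and never discards a claim.

**Definition 2** *Fix distinct elements $a_{i,0},a_{i,1}\in\mathbb F$ for $1\le i\le2m$. Initially the only claim is $(0,1)$, of level $m$. Each round $t=1,\dots,2m$ has three steps.*

- *The message $M_t$ gives, for each $\ell<m$, a curve $\Gamma_\ell:\mathbb F\to\mathbb F^m$ of degree less than $4m$ and a univariate polynomial $g_\ell$ of degree at most $4m^2$.*
- *For each $\ell<m$, the $i$-th existing claim $(z,c)$ of level $\ell+1$ is checked as follows. We require that $\Gamma_\ell(a_{i,0})=z^0$ and $\Gamma_\ell(a_{i,1})=z^1$. We also require that the rule of Proposition 2, applied to $z$, $g_\ell(a_{i,0})$ and $g_\ell(a_{i,1})$, returns $c$.*
- *A challenge $r_t\in\mathbb F$ is given. For each $\ell<m$, the claim $(\Gamma_\ell(r_t),g_\ell(r_t))$ is added at level $\ell$.*

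*The transcript $(M_t,r_t)_{t\le2m}$ is* accepted *if all checks succeed and all claims of level 0 are true.*

Acceptance is decidable in polynomial time, and a message has at most $9m^3$ field elements. For a message $M$, let $\mathrm{Bad}(M)$ be the set of roots of those polynomials $g_\ell-f_\ell\circ\Gamma_\ell$ that are not identically zero. Then $|\mathrm{Bad}(M)|\le4m^3$. It is essential that $\mathrm{Bad}(M)$ does not depend on the rest of the transcript.

**Lemma 2** *If $\varphi$ is true, each $M_t$ can be chosen as a function of $r_1,\dots,r_{t-1}$ so that the transcript is always accepted. If $\varphi$ is false, every accepted transcript has $r_t\in\mathrm{Bad}(M_t)$ for more than $m$ values of $t$.*

**Proof** If $\varphi$ is true, interpolate each $\Gamma_\ell$ through the at most $4m$ required points, and send $g_\ell=f_\ell\circ\Gamma_\ell$.

Suppose that $\varphi$ is false, and follow the lowest level that contains a false claim. It starts at $m$, never increases, and never reaches 0. Suppose that it equals $\ell+1$ before round $t$. A false claim of that level passes its check, so $g_\ell\ne f_\ell\circ\Gamma_\ell$. If $r_t\notin\mathrm{Bad}(M_t)$, the new claim of level $\ell$ is false. Hence at most $m-1$ rounds have $r_t\notin\mathrm{Bad}(M_t)$. □

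### The table game

We must now ensure that $M_t$ is fixed before $r_t$ is known. A message is much longer than a challenge, so we connect them by a chain of blocks of halving sizes. Let $J=\lceil\log_2(9m^3)\rceil$ and $K_j=2^{J-j}K$.

**Definition 3** *A* table *has a block $(t,j)$ of $K_j$ cells for each $1\le t\le2m$ and $0\le j\le J$. Each cell holds a* symbol *in $X$ and a* coin *in $\{0,1\}$. The table is* valid *if:*

- *the symbols of each block $(t,0)$ form a codeword $\mathrm{Enc}(M_t)$, where $M_t\in\{0,1\}^{2K_0}$ is read as a message by ignoring surplus bits;*
- *for $j\ge1$, the symbols of block $(t,j)$ are the encoding of the $2K_j$ coins of block $(t,j-1)$;*
- *the transcript $(M_t,r_t)_t$ is accepted, where $r_t$ is the string of coins of block $(t,J)$.*

*In the* table game, *a player repeatedly chooses an empty cell and writes a symbol in it. A fair coin is then tossed and placed in that cell. The player may randomize, and may choose the cells adaptively in any order. The game ends when the table is full.*

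Validity is decidable in polynomial time, since Enc is linear. The *distance* between two tables is the average, over the blocks, of the fraction of cells in which they differ.

**Lemma 3** *If $\varphi$ is true, some strategy always produces a valid table. If $\varphi$ is false, then for every strategy, with probability at least $1-2^{-m}$, the final table is at distance at least $\alpha/(2J+2)$ from every valid table.*

**Proof** If $\varphi$ is true, fill the blocks in lexicographic order, using the messages of Lemma 2. Each symbol depends only on coins already tossed.

Suppose that $\varphi$ is false. Let $T_{t,j}$ be the first time at which exactly $4\alpha K_j$ cells of block $(t,j)$ are empty. These stopping times are distinct. At time $T_{t,j}$, at most one codeword disagrees with at most $\alpha K_j$ of the symbols written in the block. Indeed, two such codewords would differ in at most $6\alpha K_j$ positions. Let $\sigma_{t,j}$ be the string encoded by this codeword, or the zero string if there is none. It is determined at time $T_{t,j}$.

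Say that $y\in\{0,1\}^{K_j}$ *fits* block $(t,j)$ if it differs from the final coins of that block in at most $\alpha K_j$ positions. Suppose that $y$ is determined at time $T_{t,j}$. Each of the remaining $4\alpha K_j$ coins disagrees with $y$ with conditional probability $1/2$, whatever the order of play. By Hoeffding's inequality, $y$ fits with conditional probability at most $e^{-\alpha K_j/2}\le e^{-2m}$.

Call *accident* any event of one of two types:

(i) $T_{t,j}<T_{t,j-1}$ and $\sigma_{t,j}$ fits block $(t,j-1)$, where $j\ge1$;

(ii) $T_{t,0}<T_{t,J}$ and some element of $\mathrm{Bad}(\sigma_{t,0})$ fits block $(t,J)$.

In both types, the strings are determined by the stopping time of the block that they must fit. So an accident occurs with probability at most $2m(J+4m^3)e^{-2m}\le2^{-m}$.

Assume that no accident occurs. Let $W$ be any valid table, with transcript $(M_t,r_t)_t$. Consider a round $t$ such that, for every $j$, the table $W$ differs from the final table in at most $\alpha K_j$ cells of block $(t,j)$. By uniqueness, $\sigma_{t,j}$ is the string that $W$ encodes in that block. Thus $\sigma_{t,0}=M_t$. For $j\ge1$, the string $\sigma_{t,j}$ consists of the coins of $W$ in block $(t,j-1)$, so it fits that block. As there is no accident of type (i),
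$$T_{t,0}<T_{t,1}<\dots<T_{t,J}.$$
Moreover $r_t$ fits block $(t,J)$. As there is no accident of type (ii), $r_t\notin\mathrm{Bad}(M_t)$.

By Lemma 2, more than $m$ rounds therefore contain a block in which the two tables differ on more than a fraction $\alpha$ of the cells. There are $2m(J+1)$ blocks, which gives the bound. □

Represent a table by a binary string in which the $q+1$ bits of each cell of block $(t,j)$ are repeated $2^j$ times. All blocks then have the same length. So the relative Hamming distance between two representations is at least $1/(q+1)$ times the distance between the tables. Apply Proposition 4 to a circuit that accepts exactly the representations of valid tables, and call the resulting formula $\Phi$. Put
$$\gamma=\frac{\kappa\alpha}{96(q+1)(J+1)}=\Theta\Big(\frac1{\log m}\Big).$$
Lemma 3 gives the following.

**Corollary 1** *If $\varphi$ is true, some strategy always produces a table that extends to a satisfying assignment of $\Phi$. If $\varphi$ is false, then for every strategy, with probability at least $1-2^{-m}$, every extension of the final table violates at least a fraction $48\gamma$ of the clauses.*

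## Hardness of approximate policy existence

### From tables to EMDPs

Take $m$ disjoint copies of the table and of $\Phi$. An *occurrence* is a pair formed by a clause and one of its variables. Let $Z$ be the total number of occurrences.

A *site* is a cell, an auxiliary variable or a clause. Each occurrence is *owned* by two sites: its clause, and the cell or auxiliary variable that determines its variable. Let $D_v$ be the number of occurrences owned by $v$. We discard sites with $D_v=0$, since a policy can toss the coin of such a cell itself. Then $\sum_vD_v=2Z$ and $D_v\le Z/m$.

**Definition 4** *The EMDP $\mathcal P_\varphi$ has zero costs, a uniform prior and horizon $H=2Z$.*

- *A state consists of an occurrence, a* slot *in $\{0,1,\mathsf V,\mathsf C\}$ and a tag in $\{0,1\}$. Thus $|\mathcal S|=8Z$.*
- *An action chooses a site $v$ and a content for it. The content is a symbol for a cell, a bit for an auxiliary variable, and a satisfying assignment of its variables for a clause.*
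- *The action is* active *with probability $1/D_v$, and idle otherwise. An active action on a cell also tosses a fair coin. These outcomes are observed and are independent of the state.*
- *An active action gives a value $\beta$ to the variable of each occurrence owned by $v$. It* inspects *two slots of that occurrence, with both tags. These are $\mathsf C$ and $1-\beta$ if $v$ is a clause, and $\mathsf V$ and $\beta$ otherwise.*
- *If the true state is inspected, the observation also names it.*

This EMDP has polynomial size and a short horizon. Every action inspects, in expectation, a fraction $1/H$ of the states. Until the true state is named, states that differ only in their tag are equally likely, so $\mathcal R_{\rm map}\le1/2$.

In the next lemma we ignore the horizon, and extend policies arbitrarily after *stop* and on impossible histories. Let $\tau$ be the step at which the true state is first named.

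**Lemma 4** *If $\varphi$ is true, some policy satisfies*
$$\Pr(\tau\le H)\ge1-m^{-1/2},\qquad E[\tau]\le H\Big(\frac12+\frac1m\Big),\qquad E\big[e^{\tau/(2H)}\big]\le2.$$
*If $\varphi$ is false, every policy satisfies*
$$\Pr(\tau\le H)\le1-\gamma,\qquad E[\min(\tau,H)]\ge H\,\frac{1+\gamma^2}{2}.$$

**Proof** The *blind run* of a policy draws activities and coins as usual, but never names a state. It can be coupled with the real run so that they coincide until time $\tau$, and it is independent of $S$. Hence $\pi(t)=\Pr(\tau\le t)$ is the expected fraction of states inspected in the first $t$ steps of the blind run.

Suppose that $\varphi$ is true. In each copy, follow the strategy of Corollary 1. Then play the auxiliary variables and the clauses according to a satisfying assignment. Repeat each action until it is active. The inspected sets partition $\mathcal S$.

The length $T$ of this blind run is a sum of independent geometric variables with means $D_v$. So $E[T]=H$ and $\mathrm{Var}(T)\le\sum_vD_v^2\le H^2/m$. Each step up to $T$ inspects a new fraction $1/H$ in expectation, so $\pi(t)=E[\min(t,T)]/H$. This gives $\pi(H)\ge1-m^{-1/2}$. Since $H\ge m$, it also gives
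$$E[\tau]=\sum_{t\ge0}(1-\pi(t))=\frac{E[T(T+1)]}{2H}\le H\Big(\frac12+\frac1m\Big).$$
A geometric variable $Y$ of mean $D$ satisfies $E[e^{xY}]\le(1-xD)^{-1}$ for $0\le x<1/D$. As $\tau\le T$, we get $E[e^{\tau/(2H)}]\le\prod_v(1-D_v/(2H))^{-1}\le2$.

Suppose that $\varphi$ is false, and consider the first $H$ steps of a blind run. For an occurrence $e$, let $n_e$ be the number of active actions on its two owners, and let $c_e$ be the number of its slots that are inspected. Call $e$ *clean* if each owner had exactly one active action and the two give its variable the same value. Call it *dirty* otherwise. Then
$$2c_e\le2+3n_e-\mathbf 1[e\text{ is dirty}].\tag{1}$$
Indeed, $c_e=0$ if $n_e=0$, and $c_e=2$ if $n_e=1$. If $n_e=2$, then $c_e\le3$ unless $e$ is clean. In all cases $c_e\le4$.

In each copy, give every cell and auxiliary variable the content of its first active action, together with the coin for a cell. At the end, fill the remaining ones arbitrarily, with fresh coins. This is a strategy in the table game, for which idle steps, repeated actions and the other copies are private randomness.

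A clause whose occurrences are all clean is satisfied by this assignment. There are at least $Z/3$ clauses in all. By Corollary 1, the expected number of dirty occurrences is thus at least $(1-2^{-m})\,48\gamma Z/3\ge8\gamma Z$. Each step increases $\sum_en_e$ by 1 in expectation. Summing (1) yields
$$\pi(H)=\frac{E\big[\sum_e2c_e\big]}{8Z}\le\frac{2Z+6Z-8\gamma Z}{8Z}=1-\gamma.$$
Finally, $\pi(t)\le\min(t/H,1-\gamma)$ for $t\le H$. Therefore
$$E[\min(\tau,H)]=\sum_{t<H}(1-\pi(t))\ge H\int_0^1\max(1-x,\gamma)\,dx=H\,\frac{1+\gamma^2}2.\qquad\square$$

### Approximate policy existence is PSPACE-complete

We begin with the reward that requires certainty, which is the easiest case.

**Proposition 5** *For every fixed $\varepsilon\in(0,1/2)$,* APPROXIMATE POLICY EXISTENCE *is* PSPACE-*complete. More precisely, with a short horizon and zero costs, it is* PSPACE-*hard to distinguish $V_{\rm dis}=1$ from $V_{\rm dis}\le2^{-N^{\Omega(1)}}$.*

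**Proof** Membership is Proposition 1. For hardness, modify $\mathcal P_\varphi$ as follows. Make all actions always active, and let the horizon be the number of sites. Add a state $s^*$ that is never inspected and has prior probability $1-2^{-m}$. The other states share the rest equally.

If $\varphi$ is true, the policy of Lemma 4 inspects every state except $s^*$, so $V_{\rm dis}=1$.

Suppose that $\varphi$ is false and $S=s^*$. Certainty requires all other states to be inspected. The slots $\mathsf V$ and $\mathsf C$ force exactly one action per site. The slots 0 and 1 then force every occurrence to be clean, so all clauses are satisfied. By Corollary 1 this has probability at most $2^{-m}$. Hence $V_{\rm dis}\le2^{1-m}$. □

The next result does not use unlikely states, and it allows the agent to guess.

**Proposition 6** *There is a constant $c>0$ such that, for EMDPs with a uniform prior, the following tasks are* PSPACE-*hard under polynomial reductions:*

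1. *approximating $V_{\rm map}$ within $c/\log N$, with a short horizon and zero costs;*
2. *approximating $V_{\rm map}$ within $c/\log^2N$, with an infinite horizon and equal positive costs.*

**Proof** For the first task, use $\mathcal P_\varphi$. Lemma 4 gives $V_{\rm map}\ge1-m^{-1/2}$ if $\varphi$ is true, and $V_{\rm map}\le1-\gamma/2$ otherwise.

For the second, remove the horizon and give every action the cost $1/(2H)$, where $H$ still denotes $2Z$. If $\varphi$ is true, finite truncations of the policy that stops at $\tau$ show that $V_{\rm map}\ge3/4-1/(2m)$.

For any policy, the reward minus the cost is at most $1-\min(\tau,H)/(2H)$. This is clear if the state has been named, and otherwise the reward is at most $1/2$. So $V_{\rm map}\le3/4-\gamma^2/4$ if $\varphi$ is false. In both tasks $\gamma=\Theta(1/\log N)$. □

The second task is Bayesian active hypothesis testing (Naghshvar & Javidi 2013). By Propositions 1 and 6, approximating its optimal risk to a precision given in unary is PSPACE-complete.

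The construction also applies to *adaptive stochastic maximum coverage* (Asadpour & Nazerzadeh 2016; Golovin & Krause 2011). There, items are independent random sets with explicit distributions. One selects $H$ items in any order, seeing each set once it is selected, so as to maximize the expected size of the union.

**Corollary 2** *It is* PSPACE-*hard to approximate the optimal value of adaptive stochastic maximum coverage within a factor $1-\Omega(1/\log N)$.*

**Proof** For each action of $\mathcal P_\varphi$, create $H$ items distributed as the set that it inspects. A coin that does not affect this set can be tossed by the policy. Policies then correspond to blind runs, and the expected fraction covered is $\pi(H)$. Apply Lemma 4. □

### Amplifying the gap

We come to the main result. A reduction is *quasi-polynomial* if it runs in time $2^{(\log|\varphi|)^{O(1)}}$.

**Proposition 7** *Fix $\xi\in(0,1)$ and let $\eta=2^{-(\log N)^{1-\xi}}$. For EMDPs with a uniform prior, zero costs and a short horizon, it is* PSPACE-*hard under quasi-polynomial reductions to distinguish*
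$$V_{\rm dis}\ge1-\eta\qquad\text{from}\qquad V_{\rm map}\le\eta.$$

**Proof** Take the product of $k$ independent instances of $\mathcal P_\varphi$. The state is uniform on $\mathcal S^k$, and an action applies an action of $\mathcal P_\varphi$ to one coordinate. The horizon is
$$H^*=\Big\lfloor kH\Big(\frac12+\frac{\gamma^2}4\Big)\Big\rfloor\le|\mathcal S|^k.$$
Let $\lambda=\gamma^2/128$ and $\theta=\lambda/H$.

Suppose that $\varphi$ is true. Apply the policy of Lemma 4 to each coordinate in turn, until that coordinate is named. The durations are independent copies of $\tau$. Comparing power series gives $e^{\theta\tau}\le1+\theta\tau+4\lambda^2e^{\tau/(2H)}$. Since $1/m\le\gamma^2/8$ for large $m$,
$$E[e^{\theta\tau}]\le\exp\Big(\lambda\Big(\frac12+\frac{\gamma^2}8\Big)+8\lambda^2\Big).$$
By Markov's inequality, the total duration exceeds $H^*$ with probability at most
$$\exp\big(k(-\lambda\gamma^2/8+8\lambda^2)\big)=e^{-k\gamma^4/2048}.$$
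Otherwise the whole state is known with certainty.

Suppose that $\varphi$ is false. A policy may interleave the coordinates, so we use a potential. For a belief $b$ on $\mathcal S$, let
$$\psi(b)=\sup E\big[e^{-\theta\cdot(\text{number of actions})}\,\mathcal R_{\rm map}(\text{final belief})\big],$$
where the supremum is over finite policies started at $b$. Then $\psi(b)\ge\mathcal R_{\rm map}(b)$, and $\psi(b)\ge e^{-\theta}E[\psi(b_a^o)]$ for every action $a$.

In the product instance, the belief at time $t$ is a product $b_t^1\otimes\dots\otimes b_t^k$. Each action updates one factor, with an observation whose law depends on that factor only. So $e^{-\theta t}\prod_i\psi(b_t^i)$ is a supermartingale. As $\mathcal R_{\rm map}$ is multiplicative on products, optional stopping gives
$$V_{\rm map}\le e^{\theta H^*}\psi(b_0)^k.$$

The quantity averaged in the definition of $\psi(b_0)$ is at most $e^{-\theta\tau}$ if the state has been named. Otherwise it is at most $1/2\le e^{-\theta H}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Lemma 4,
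$$\psi(b_0)\le\sup E\big[e^{-\theta\min(\tau,H)}\big]\le1-\lambda\,\frac{1+\gamma^2}2+\frac{\lambda^2}2.$$
Hence
$$V_{\rm map}\le\exp\big(k(-\lambda\gamma^2/4+\lambda^2/2)\big)\le e^{-k\gamma^4/2048}.$$

Finally, take $k=\lceil\log m\rceil^{d}$ for an integer $d>5/\xi$. The instance is built in time $m^{O(k)}$, and $\log N=O(\log^{d+1}m)$. Also $k\gamma^4=\Omega(\log^{d-4}m)$. Since $(d+1)(1-\xi)<d-4$, we have $e^{-k\gamma^4/2048}\le\eta$ for large $m$. □

The gap holds for every reward lying between $\mathcal R_{\rm dis}$ and $\mathcal R_{\rm map}$. It also extends to the entropy criterion.

**Corollary 3** *Under the same reductions, it is* PSPACE-*hard to distinguish instances whose least expected final entropy is $o(1)$ from those where it is at least $(\log N)^{1-\xi}\ln2$.*

**Proof** In the first case of Proposition 7, the expected final entropy can be made at most $\eta\ln N$. In the second case, $h(b)\ge-\ln\mathcal R_{\rm map}(b)$ and Jensen's inequality show that it is at least $\ln(1/\eta)$ for every policy. □

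With reliable observations, optimal policies have polynomial size. With noise, even very rough approximations are unlikely to have short descriptions.

**Corollary 4** *Suppose that, for some constant $\rho>0$, every short-horizon EMDP with zero costs and reward $\mathcal R_{\rm map}$ has a policy of value at least $\rho V$ that is computed by a polynomial-size circuit. Then* PSPACE *has quasi-polynomial-time Merlin–Arthur proofs. The same assumption for $\mathcal R_{\rm dis}$ implies* PSPACE = MA.

**Proof** Apply the reduction of Proposition 7 or Proposition 5. Merlin sends the circuit, and Arthur estimates its value by simulation. If $\varphi$ is true, some circuit has value at least $\rho/2$. If $\varphi$ is false, every policy has value $o(1)$. □

## Concluding remarks

We have located approximate epistemic planning in PSPACE and shown that it is complete for this class. The static state does help with long horizons. Polynomially many rounds of adaptation suffice, whereas values of undiscounted infinite-horizon POMDPs cannot be approximated at all (Madani, Hanks, & Condon 2003). With short horizons, approximation is as hard as for general POMDPs, up to quasi-polynomial reductions in the case of bounded losses.

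The closest results on EMDPs are those of (Conitzer & Sandholm 2003) and (Sabbadin, Lang, & Ravoanjanahary 2007). Their PSPACE lower bounds concern exact thresholds, and the inapproximability result of the latter paper is at the level of NP. So is the hardness that coverage problems inherit from (Feige 1998). Golovin and Krause (2011) go beyond NP, but for priors over implicitly represented sets of realizations. Recent work on multi-environment models (Bordais & Raskin 2026; Brice et al. 2026) also studies approximation with a static hidden parameter, but those models retain a changing state. Greedy guarantees such as (Chen et al. 2015) and (Gan, Jia, & Li 2021) approach the optimum by performing more tests, whereas Proposition 7 compares policies with the same horizon.

The closest technique is that of Condon et al. (1997), who characterized PSPACE by probabilistically checkable games against nature. Papadimitriou et al. (2021) applied it to online matching. In both works, the order of the moves is part of the problem. Definition 2 follows the approach of Condon et al. to making an algebraic protocol tolerate bad rounds, and the sets $\mathrm{Bad}(M)$ are a form of round-by-round soundness (Canetti et al. 2019). Turning a coverage gap into a gap in hitting time follows (Feige, Lovász, & Tetali 2004). The potential in Proposition 7 is in the style of Drucker's (2012) direct product theorems. To our knowledge the table game and Lemma 3, which remove the order, are new.

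One question remains open. For $\mathcal R_{\rm map}$, we obtain a constant gap only under quasi-polynomial reductions. Our polynomial reduction loses a logarithmic factor, because the player can break each chain by corrupting one of its $J+1$ blocks. A table game with a constant distance in Lemma 3 would give every constant gap below 1 under polynomial reductions.
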